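# A Polylogarithmic Composition Theorem for Coordinated Interactive Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who interleaves queries to $k$ interactive $\varepsilon_0$-differentially private mechanisms causes a privacy loss of about $\varepsilon_0\sqrt k$. Lyu (2022) and Vadhan and Zhang (2023) determined the optimal bound, under the assumption that the mechanisms do not communicate. We show that communication reduces the dependence on $k$ exponentially, whatever the mechanisms are. For any $k$ interactive mechanisms on data sets of $m$ bits, we construct one *coordinator* that serves all of them with privacy loss $\varepsilon_0\sqrt m$, up to factors polylogarithmic in $k$, $m$, $1/\delta$ and the length of the interaction. Each session remains multiplicatively indistinguishable from a true run of its mechanism on the true data set. The factor $\sqrt m$ is optimal up to logarithms.

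Savings of this kind were previously known for particular types of one-shot queries. Our coordinator reads the data only through the sparse vector technique and randomized response. Its main component is a new algorithm that answers many vector-valued queries with small Euclidean error, even when their coordinates arrive one at a time and interleaved.

## 1 Introduction

Differential privacy (Dwork et al., 2006) requires that changing one record of a data set barely changes the behavior of an algorithm. Composition theorems describe how this guarantee degrades when many algorithms use the same data. For $k$ algorithms that are each $\varepsilon_0$-private, the loss is roughly $\varepsilon_0\sqrt k$ (Dwork et al., 2010), and this is tight (Kairouz et al., 2015).

Many private algorithms are interactive, and an analyst can keep sessions open with several of them at once. Following Vadhan and Wang (2021), Lyu (2022) and Vadhan and Zhang (2023) proved that the optimal composition theorems survive any interleaving of these sessions. Lyu asked whether such theorems lead to new algorithms. As an application, Lyu considered a data center that gives each of $k$ analysts a privacy quota. If the analysts collude, the total loss is about $\sqrt k$ quotas.

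This bound is optimal when the sessions are run independently. However, a data center sees all its sessions and is free to correlate their answers. For counting queries this freedom is very valuable: private multiplicative weights (Hardt and Rothblum, 2010) answers exponentially many of them within a fixed budget. It is natural to ask whether that is a special property of numerical queries or a property of differential privacy itself.

We show that it is a property of differential privacy itself. Exponentially many arbitrary private mechanisms, each running for exponentially many rounds, can share one fixed budget.

### 1.1 Setup

Let $\mathcal D$ be a finite collection of data sets with a symmetric neighbor relation, and let $m=\log_2|\mathcal D|\ge1$. For data sets of $N$ records with $d$ bits each, $m=Nd$. Queries come from a finite set, and responses are bit strings of fixed length.

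**Definition 1 (Systems and mechanisms).** An *interactive system* assigns a distribution over responses to every history and next query. An *interactive mechanism* $\mathcal M$ consists of one system $\mathcal M^x$ for each $x\in\mathcal D$. The transcript of an adversary $\mathcal A$ with a system $\mathcal S$ is denoted by $\mathbf{IT}(\mathcal A:\mathcal S)$.

An algorithm with hidden state defines a system through its conditional response distributions. These are fixed arbitrarily on histories of probability zero.

**Definition 2 (Privacy).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. They are *$\rho$-close* if their Rényi divergences of order $r$, in both directions, are at most $r\rho$ for every $r>1$. Two systems have one of these properties if their transcripts have it for every adversary. A mechanism is $(\varepsilon,\delta)$-DP if $\mathcal M^x,\mathcal M^{x'}$ are $(\varepsilon,\delta)$-indistinguishable for all neighbors $x,x'$.

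**Concurrent composition.** The mechanism $\mathrm{COMP}(\mathcal M_1,\dots,\mathcal M_k)$ receives queries labeled by a *session* $i\in[k]$ and forwards them to an independent copy of $\mathcal M_i$. The adversary chooses labels and queries adaptively. Adaptive choice of the mechanisms is covered as well, by letting the first query of a session select its mechanism from a finite list.

Throughout, $L$ bounds the total number of response bits. We assume that each round produces one bit. This loses no generality, since a longer response can be generated bit by bit from its conditional distributions.

### 1.2 Differential Privacy in Coordinated Compositions

We want to replace $\mathrm{COMP}(\mathcal M_1,\dots,\mathcal M_k)$ by a more private mechanism that is equally useful in each session. It cannot preserve the joint distribution of all $k$ sessions, because it would then inherit their privacy loss. We ask it to preserve any one session, or any few.

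**Definition 3 (Faithful coordinator).** A *coordinator* is an interactive mechanism $\mathcal C$ with the same interface as $\mathrm{COMP}(\mathcal M_1,\dots,\mathcal M_k)$. Let $I\subseteq[k]$.

A system with this interface is *$I$-genuine on $x$* if it serves each session $i\in I$ by relaying messages, unchanged, to and from an independent copy of $\mathcal M_i^x$. It may serve the other sessions in any way, but it does not see the internal coins of these copies.

The coordinator is *$(\gamma,\beta)$-faithful on $I$* if, for every $x$, the system $\mathcal C^x$ is $(\gamma,\beta)$-indistinguishable from some system that is $I$-genuine on $x$.

Faithfulness transfers every utility guarantee. Suppose that $\mathcal M_i^x$ fails at some task with probability at most $p$ against every adversary, and that $\mathcal C$ is $(\gamma,\beta)$-faithful on $\{i\}$. Then session $i$ of $\mathcal C^x$ fails with probability at most $e^\gamma p+\beta$, whatever happens in the other sessions. When $p,\beta\ll1/k$, all sessions succeed together with high probability.

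## 2 Our Results

**Coordinated composition.** Our main result replaces $\sqrt k$ by $\sqrt m$ times a polylogarithm.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $\varepsilon,\gamma\in(0,1]$, $\delta\in(0,1/2]$ and $\Lambda=\ln(2kLm/\delta)$. Let $\mathcal M_1,\dots,\mathcal M_k$ be $(\varepsilon_0,\delta_0)$-DP interactive mechanisms, where*

$$
0<\varepsilon_0\le\frac{\gamma\,\varepsilon}{C\sqrt m\,\Lambda^4},\qquad 0\le\delta_0\le\Big(\frac{\varepsilon_0\delta}{CkL}\Big)^2 .
$$

*Then there is an $(\varepsilon,\delta)$-DP coordinator that is $(\gamma,\delta/k)$-faithful on every single session. More generally, it is $(\gamma\sqrt{|I|},\delta/k)$-faithful on every set $I$ with $1\le|I|\le\gamma^{-2}$.*

The theorem makes no distributional assumption on the data and no structural assumption on the mechanisms. For constant $\varepsilon$ and $\gamma$ it allows $\varepsilon_0\approx1/\sqrt{Nd}$, up to logarithms. When $N\gg d$, this is far above the level $1/N$ at which private mechanisms stop being informative. Independent composition requires $\varepsilon_0\lesssim1/\sqrt k$ and reaches that level at $k\approx N^2$.

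**Interleaved vector queries.** Theorem 1 rests on an algorithm for the following problem. There are at most $T$ rounds. In round $t$, an analyst names a *stream* $s_t\in[T]$ and a function $u_t:\mathcal D\to\mathbb R$, and immediately receives an answer $a_t$. Write $u^s(z)$ and $a^s$ for the vectors $(u_t(z))_{t:s_t=s}$ and $(a_t)_{t:s_t=s}$. We say that the analyst *respects* a pair $x,x'$ if, at all times,

$$
\|u^s(x)-u^s(x')\|_2\le1\quad\text{for every stream }s. \tag{1}
$$

**Theorem 2.** *There is an absolute constant $C_1$ such that for all $\rho>0$, $\beta\in(0,1)$ and $T\ge1$, some algorithm has both of the following properties.*

- *For every data set $x$ and every analyst, with probability at least $1-\beta$, every stream $s$ satisfies*
$$\|a^s-u^s(x)\|_2\le C_1\sqrt{m/\rho}\;\ln^2(20Tm/\beta).$$
- *For every pair $x,x'$ and every analyst who respects it, the transcripts on $x$ and $x'$ are $\rho$-close.*

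The bound is on the Euclidean error of a whole stream, yet it depends only polylogarithmically on the number of coordinates.

**Optimality.** Neither the factor $\sqrt m$ nor the slack in faithfulness can be removed.

**Theorem 3.** *Let $\varepsilon_0,\varepsilon\in(0,1]$ and $\delta\le\varepsilon_0/100$. In each of the following cases there are $k$ mechanisms, each $(\varepsilon_0,0)$-DP, for which an $(\varepsilon,\delta)$-DP coordinator must have $\varepsilon\ge\varepsilon_0\sqrt k/100$.*

1. *$k$ is arbitrary, $m\le k\log_2(4/\varepsilon_0)$, and the coordinator is $(0.01,0.01)$-faithful on every session.*
2. *$m$ is any positive integer, $k=2^m-1$, and the coordinator is $(0,0)$-faithful on every session.*

Adding idle sessions or unused data sets preserves the first bound. Hence, for small constant $\gamma$ and in the range $\varepsilon\le1$, the worst-case cost of serving $k$ interactive mechanisms is $\varepsilon_0\sqrt{\min\{k,m\}}$ up to logarithmic factors.

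**Earlier work.** Concurrent composition has been extended to adaptively chosen privacy parameters (Haney et al., 2023) and to continual mechanisms (Henzinger et al., 2026). Regehr et al. (2026) study the limits of exact accounting under adaptivity. All these works run the mechanisms with independent randomness, so the $\sqrt k$ lower bound applies to them.

The closest work concerns query release. A polylogarithmic dependence on $k$ is known for counting queries (Blum et al., 2008; Roth and Roughgarden, 2010; Hardt and Rothblum, 2010), for convex minimization (Ullman, 2015), and for linear vector queries that are presented whole (Ghazi et al., 2024). For arbitrary low-sensitivity queries, error of order $\sqrt m$ up to logarithms is known both offline (Dwork et al., 2010) and online, through the median mechanism (see Bassily et al., 2016). Dwork et al. (2012) showed that such savings require coordination among the answers.

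These results come close to handling one-shot mechanisms with pure privacy, since the log-probability of each output is a low-sensitivity query. The difficulty lies in interaction: errors accumulate within a session, and an answer cannot be withdrawn. To our knowledge, no polylogarithmic bound was known for general interactive mechanisms, and Theorem 2 is also new.

## 3 Implications of Our Results

**Designing new algorithms.** Theorem 1 turns any private algorithm into one that solves exponentially many instances of its task. In terms of sample complexity, it reads as follows.

**Corollary 1.** *Let $\mathcal M_1,\dots,\mathcal M_k$ be $(1,\delta_0)$-DP interactive mechanisms on $n$ records from $\{0,1\}^d$, where neighbors differ by replacing one record. With $\Lambda=\ln(2kLNd/\delta)$, suppose that*

$$
N\ge\frac{4C^2n^2d\,\Lambda^8}{\gamma^2\varepsilon^2},\qquad\delta_0\le\Big(\frac{\delta}{CkLN}\Big)^2 .
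$$

*Let $\mathcal M_i'$ run $\mathcal M_i$ on $n$ records sampled without replacement from $N$ records. Then $\mathcal M_1',\dots,\mathcal M_k'$ have an $(\varepsilon,\delta)$-DP coordinator that is $(\gamma,\delta/k)$-faithful on every session.*

*Proof.* Subsampling turns a $(1,\delta_0)$-DP algorithm into a $(\ln(1+(e-1)n/N),\,\delta_0n/N)$-DP algorithm (Balle et al., 2018). Applying this for each adversary shows that $\mathcal M_i'$ is $(2n/N,\delta_0)$-DP. Now use Theorem 1 with $m=Nd$ and $\varepsilon_0=2n/N$. ∎

If the records are i.i.d., an analyst who consults only their own session sees, up to $(\gamma,\delta/k)$, a run of $\mathcal M_i$ on $n$ i.i.d. samples. Privacy holds even if all analysts collude. Thus about $n^2d$ records serve $k$ analysts, where subsampling with independent composition needs about $n\sqrt k$.

**Two building blocks suffice.** The coordinator never runs any $\mathcal M_i$ on the data. It post-processes a concurrent composition of sparse vector instances and randomized responses. Up to the overhead in Corollary 1, every interactive private mechanism therefore reduces to these two primitives. The privacy proof uses Lyu's Rényi composition theorem, which gives a general answer to the question about algorithmic uses of concurrent composition.

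**Computational cost.** The coordinator evaluates response probabilities on every data set in $\mathcal D$, so it takes time exponential in $m$. Superpolynomial time is unavoidable in general. If one-way functions exist, no efficient private algorithm accurately answers $N^{2+o(1)}$ arbitrary counting queries (Ullman, 2013).

## 4 Proof of Main Results

We first prove Theorem 2. We then derive Theorem 1 by showing that the response probabilities of a private mechanism, suitably transformed, form a stream of small Euclidean sensitivity. The lemmas are proved in Appendix A, and Theorem 3 is proved in Appendix B.

**Tools.** We use three published results. Each is stated for a fixed pair of data sets, which is the case in which that pair is the only pair of neighbors.

**Fact 1 (Bun and Steinke, 2016).** Distributions that are $(\eta,0)$-indistinguishable are $(\eta^2/2)$-close. Distributions that are $\rho$-close are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable for every $\delta\in(0,1)$.

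**Fact 2 (Lyu, 2022, Theorem 2 and Corollary 1).** Consider systems with finite message sets. If $\mathcal S_i,\mathcal S_i'$ are $\rho_i$-close for each $i$, then their concurrent compositions are $(\sum_i\rho_i)$-close.

The sparse vector mechanism $\mathsf{AboveThreshold}(b)$ (Dwork et al., 2009) first draws $\nu\sim\mathrm{Lap}(2b)$. On a query $f:\mathcal D\to\mathbb R$ it draws a fresh $\nu'\sim\mathrm{Lap}(4b)$. If $f(x)+\nu'\ge\nu$, it answers $\top$ and halts. Otherwise it answers $\bot$.

**Fact 3 (Dwork and Roth, 2014, Theorem 3.23).** On queries with $|f(x)-f(x')|\le1$, the versions of $\mathsf{AboveThreshold}(b)$ on $x$ and $x'$ are $(1/b,0)$-indistinguishable.

### 4.1 Interleaved Vector Queries

**Review of the median mechanism.** The median mechanism (Roth and Roughgarden, 2010) keeps a set $V$ of candidate data sets. It guesses the median answer over $V$, checks the guess with the sparse vector technique, and halves $V$ when the guess is wrong. It answers scalar queries with error $\alpha\approx\sqrt{m/\rho}$.

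Used on each coordinate, it gives a stream of length $T$ the error $\alpha\sqrt T$. One could instead check the accumulated error of a stream. But other streams may change $V$ up to $m$ times while this stream is open, and each period can contribute its own error $\alpha$. The total is then about $m/\sqrt\rho$. For $\rho\le1$ this is vacuous, because a query of sensitivity one on $N\le m$ records has a range of diameter at most $N$.

**An intuition.** We add one Bayesian learner, shared by all streams. At every coordinate it predicts the value, and then observes a faint randomized response about the truth. The strength of this observation is the *rate* $\lambda_s$ of the stream.

The learner has only $m$ bits to learn, so its total squared error, weighted by the rates, is about $\alpha^2m$. All rates start tiny, and a stream doubles its rate whenever its error grows by about $\alpha$. Each doubling is paid for by weighted error, so the rates sum to about $m$. This one bound controls both quantities of interest. The privacy cost is proportional to the sum of the rates, and no stream can double more than logarithmically many times.

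Doubling weights in this way is familiar from online covering (Alon et al., 2003).

**Algorithm 1 (interleaved vector queries).** The input is $x\in\mathcal D$. Set

$$
\Gamma=\ln(20Tm/\beta),\qquad b=\sqrt{2m/\rho},\qquad\alpha=16b\Gamma,\qquad B=45m\Gamma .
$$

Let $V=\mathcal D$, and let $w$ be the uniform distribution on $\mathcal D$. Each stream $s$ has a level $j_s$, initially $0$, and the rate $\lambda_s=2^{j_s}/T$. To *test* a function means to send it to the current instance of $\mathsf{AboveThreshold}(b)$, opening a new instance if the last one has halted.

The subroutine $\mathsf{Estimate}(f)$ repeats the following pass until it returns.

- If $V$ is empty, abort. Otherwise let $\mu$ be a median of $f$ on $V$.
- Test $f-\mu-\alpha/2$. On $\top$, set $V\leftarrow\{z\in V:f(z)>\mu\}$ and begin a new pass.
- Test $\mu-f-\alpha/2$. On $\top$, set $V\leftarrow\{z\in V:f(z)<\mu\}$ and begin a new pass.
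- Return $\mu$.

In round $t$, with $s=s_t$, do the following.

1. Let $\mu_t=\mathsf{Estimate}(u_t)$. Let $v_t(z)$ be $(u_t(z)-\mu_t)/\alpha$, clipped to $[-1,1]$.
2. Let $J=\lceil\lambda_s\rceil$ and $\kappa=\frac12\sqrt{\lambda_s/J}$. For $r=1,\dots,J$:
   - predict $\hat v_r=\sum_zw(z)v_t(z)$;
   - *probe* the data by drawing $\sigma\in\{\pm1\}$ with mean $\kappa v_t(x)$;
   - update $w(z)\leftarrow w(z)\,(1+\sigma\kappa v_t(z))/(1+\sigma\kappa\hat v_r)$ for all $z$.
3. Answer $a_t=\mu_t+\frac\alpha J\sum_r\hat v_r$.
4. If $\mathsf{Estimate}\big(z\mapsto\|a^s-u^s(z)\|_2\big)\ge5(j_s+1)\alpha$, increase $j_s$ by one. If the rates now sum to more than $B$, abort.

After an abort, all remaining answers are $0$.

Every $\top$ at least halves $V$, so at most $m+1$ instances of $\mathsf{AboveThreshold}$ are ever opened. The next two lemmas hold for every analyst.

**Lemma 1.** *With probability at least $1-\beta/2$, the data set $x$ stays in $V$, and every call $\mathsf{Estimate}(f)$ returns a value within $\alpha$ of $f(x)$.*

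**Lemma 2.** *Let $\lambda(t)$ be the rate used in round $t$. With probability at least $1-\beta/2$,*

$$
\sum_t\lambda(t)\,\big(a_t-\mu_t-\alpha v_t(x)\big)^2\le(12m+32\Gamma)\,\alpha^2 ,
$$

*where the sum is over the rounds in which Steps 2 and 3 are executed.*

The probes are accounted for separately for each pair of data sets, as in the Rényi filter of Feldman and Zrnic (2021).

**Lemma 3.** *Fix $x,x'$ and $S>0$. Consider the mechanism that answers a query $h:\mathcal D\to[-\frac12,\frac12]$ with a sign whose mean is the value of $h$ on its data set. Let it refuse any query that would bring the sum of $(h(x)-h(x'))^2$ over the answered queries above $S$. Its versions on $x$ and $x'$ are $2S$-close.*

**Wrap-up: proof of Theorem 2.** For accuracy, assume the events of Lemmas 1 and 2, and consider the run up to a possible abort. No clipping occurs at $x$. Hence $\mu_t+\alpha v_t(x)=u_t(x)$ and $|a_t-u_t(x)|\le2\alpha$.

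Let $e_s=\|a^s-u^s(x)\|_2$. We claim that after every round,

$$
e_s\le(5j_s+6)\alpha. \tag{2}
$$

If Step 4 leaves the level unchanged, this follows from the accuracy of $\mathsf{Estimate}$. If Step 4 raises the level to $j$, then (2) held at level $j-1$ before the round. The round adds at most $2\alpha$, so $e_s\le(5j+3)\alpha$. This proves the claim.

A stream thus enters level $j$ with $e_s\le(5j+3)\alpha$, and it can leave only when $e_s\ge(5j+4)\alpha$. Before leaving, it incurs squared error at least $\alpha^2$ at the rate $2^j/T$. Leaving raises the sum of the rates by exactly $2^j/T$. The sum starts at $1$, so Lemma 2 gives

$$
\sum_s\lambda_s\le1+12m+32\Gamma\le B .
$$

The algorithm therefore never aborts, and every level is at most $\log_2(TB)=O(\Gamma)$. By (2), $e_s=O(\alpha\Gamma)=O(\Gamma^2\sqrt{m/\rho})$.

For privacy, let the analyst respect $x,x'$. We may fix the analyst's coins. Every access to the data returns one bit and the number of accesses is bounded, so only finitely many tests and probes can arise.

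By (1) and the triangle inequality, every tested function differs by at most $1$ between $x$ and $x'$. The probes use the functions $h=\kappa v_t$, with $\kappa\le1/2$. Clipping does not increase distances, rates never decrease, and the rates in use sum to at most $B$. Therefore

$$
\sum_{\text{probes}}(h(x)-h(x'))^2\le\sum_s\sum_{t:s_t=s}\frac{\lambda(t)}{4\alpha^2}\,(u_t(x)-u_t(x'))^2\le\frac B{4\alpha^2}.
$$

So the transcript is a post-processing of a concurrent composition of at most $m+1$ instances of $\mathsf{AboveThreshold}(b)$ and the mechanism of Lemma 3 with $S=B/(4\alpha^2)$. By Facts 1–3, the two transcripts are close with parameter

$$
\frac{m+1}{2b^2}+\frac B{2\alpha^2}\le\frac{2m}{b^2}=\rho .\qquad∎
$$

### 4.2 From Vector Queries to Arbitrary Mechanisms

**Two coordinates for a bit.** For a bit that equals $1$ with probability $p$, let

$$
\theta(p)=\ln\frac p{1-p},\qquad\varphi(p)=\arcsin\sqrt p .
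$$

Differences in $\theta$ bound the steps of a log-likelihood ratio, and squared differences in $\varphi$ measure its variance.

The next two lemmas are approximate converses of each other. The first says that indistinguishable systems are close in these coordinates along a typical transcript. The reason is that a martingale confined to an interval of length $O(\varepsilon_0)$ cannot accumulate much more than $\varepsilon_0^2$ variance, however long it runs.

To handle very unlikely responses, define the *$\xi$-clipping* of a system by clipping all its response probabilities to $[\xi,1-\xi]$. This moves a transcript of $L$ rounds by at most $L\xi$ in total variation.

**Lemma 4.** *Let $0<\varepsilon_0\le1/100$ and $0<\beta\le1/2$. Put $\xi=\beta\varepsilon_0/L$ and $\Delta=16\varepsilon_0\sqrt{\ln(2/\beta)}$. Let $\mathcal S,\mathcal S'$ be $(\varepsilon_0,\xi^2)$-indistinguishable systems with one-bit responses. Let any adversary interact with the $\xi$-clipping of $\mathcal S$ for at most $L$ rounds, and let $p_t,p_t'$ be the clipped response probabilities of $\mathcal S,\mathcal S'$ along the resulting transcript. With probability at least $1-27\beta$,*

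$$
\max_t|\theta(p_t)-\theta(p_t')|\le\Delta\qquad\text{and}\qquad\sum_t(\varphi(p_t)-\varphi(p_t'))^2\le\Delta^2 .
$$

**Lemma 5.** *Let $P,Q$ be distributions on $\{0,1\}^L$, and let $p_t,q_t\in(0,1)$ be their conditional probabilities that bit $t$ equals $1$ given the earlier bits. For $0<h\le1/2$, let $G$ be the event that*

$$
\max_t|\theta(p_t)-\theta(q_t)|\le2h\qquad\text{and}\qquad\sum_t(\varphi(p_t)-\varphi(q_t))^2\le h^2 .
$$

*Then $P(E\cap G)\le e^{h(8+2\ln(1/\beta))}Q(E)+\beta$ for every event $E$ and every $\beta\in(0,1)$.*

**Algorithm 2 (the coordinator).** Set

$$
\beta=\frac\delta{200k},\qquad g=\frac\gamma{8+2\ln(1/\beta)},\qquad\rho=\frac{\varepsilon^2}{9\ln(2/\delta)},\qquad T=2L+k,
$$

and take $\xi,\Delta$ as in Lemma 4. Start Algorithm 1 on $x$ with parameters $\rho,\beta,T$, and reserve stream $i$ for session $i$. When round $t$ brings a query for session $i$, do the following.

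1. For each $z\in\mathcal D$, let $p_t(z)$ be the probability that $\mathcal M_i^z$ answers $1$, given this query and the history of session $i$, clipped to $[\xi,1-\xi]$.
2. Submit $\theta(p_t(\cdot))/\Delta$ as the only coordinate of a new stream. Let $\hat\theta_t$ be $\Delta$ times the answer, and put $K_t=\{p\in(0,1):|\theta(p)-\hat\theta_t|\le g\}$.
3. Submit $\varphi(p_t(\cdot))/\Delta$ as the next coordinate of stream $i$. Let $\hat\varphi_t$ be $\Delta$ times the answer.
4. Let $\hat p_t\in K_t$ minimize $|\varphi(\hat p_t)-\hat\varphi_t|$. Answer $1$ with probability $\hat p_t$, and $0$ otherwise.

The streams need not have small sensitivity on every transcript, so the order of the argument matters. We prove faithfulness first, using only the accuracy in Theorem 2, which does not require (1). Faithfulness then shows that transcripts are typical, and this gives (1) with high probability.

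**Wrap-up: proof of Theorem 1.** We have $\Delta=O(\varepsilon_0\sqrt\Lambda)$, $\rho^{-1/2}=O(\sqrt\Lambda/\varepsilon)$, $\ln(20Tm/\beta)=O(\Lambda)$ and $1/g=O(\Lambda/\gamma)$. For large enough $C$, the hypotheses therefore give $\varepsilon_0\le1/100$, $\delta_0\le\xi^2$ and

$$
\Delta\cdot C_1\sqrt{m/\rho}\,\ln^2(20Tm/\beta)\le g. \tag{3}
$$

*Faithfulness.* Fix $x$, an adversary, and a set $I$ with $1\le|I|\le\gamma^{-2}$. Let $\mathcal H_I$ be the system that runs Algorithm 2 on $x$, except that it answers sessions in $I$ using $p_t(x)$ in place of $\hat p_t$.

In both $\mathcal C^x$ and $\mathcal H_I$, everything outside Algorithm 1 acts as an analyst for it. Hence, in both, the accuracy guarantee of Theorem 2 holds with probability at least $1-\beta$. In that case (3) gives $p_t(x)\in K_t$ for all $t$. Projecting $\hat\varphi_t$ onto the interval $\varphi(K_t)$ can then only move it closer to $\varphi(p_t(x))$. It follows that

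$$
|\theta(\hat p_t)-\theta(p_t(x))|\le2g\ \text{ for all }t,\qquad\sum_{t\text{ in session }i}\big(\varphi(\hat p_t)-\varphi(p_t(x))\big)^2\le g^2\ \text{ for all }i. \tag{4}
$$

Fix the coins of the adversary and of Algorithm 1. The two experiments become distributions on strings of response bits, which we pad with fair bits to length $L$. Their conditional probabilities differ only in sessions from $I$. So (4) implies the event $G$ of Lemma 5 with $h=g\sqrt{|I|}\le1/8$.

Apply Lemma 5 in both directions and average over the coins. This shows that

$$
\mathcal C^x\text{ and }\mathcal H_I\text{ are }(\gamma\sqrt{|I|},\,2\beta)\text{-indistinguishable}. \tag{5}
$$

If the sessions in $I$ are answered from the unclipped probabilities, $\mathcal H_I$ becomes $I$-genuine on $x$. This changes the transcript by at most $L\xi\le\beta/100$ in total variation. Since $\gamma\sqrt{|I|}\le1$, the coordinator is $(\gamma\sqrt{|I|},3\beta)$-faithful on $I$, and $3\beta\le\delta/k$.

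*Privacy.* Fix neighbors $x,x'$ and an adversary. Let $F_i$ be the event that the transcript of session $i$ violates the conclusion of Lemma 4 for the pair $\mathcal M_i^x,\mathcal M_i^{x'}$.

In $\mathcal H_{\{i\}}$, session $i$ is served by the $\xi$-clipping of $\mathcal M_i^x$, and the rest of the experiment is an adversary against it. So $F_i$ has probability at most $27\beta$ there. By (5), its probability under $\mathcal C^x$ is at most $27e\beta+2\beta\le76\beta$. Thus $F=\bigcup_iF_i$ has probability at most $\delta/2$ under $\mathcal C^x$.

The adversary and Steps 1–4 together form an analyst for Algorithm 1 that has no other access to the data. This analyst violates (1) exactly on $F$. Modify it to stop just before a violation. It can detect one because $x$ and $x'$ are fixed.

The modified analyst respects $x,x'$. By Theorem 2, Fact 1 and the choice of $\rho$, its views on $x$ and $x'$ are $(\varepsilon,\delta/2)$-indistinguishable. Outside $F$, the modification changes nothing. Therefore, for every set $E$ of transcripts,

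$$
\Pr_x[E]\le\Pr_x[E\setminus F]+\frac\delta2\le e^\varepsilon\Pr_{x'}[E\setminus F]+\delta\le e^\varepsilon\Pr_{x'}[E]+\delta .\qquad∎
$$

## 5 Conclusion and Future Directions

When interactive mechanisms may be coordinated, their total privacy cost grows only polylogarithmically once their number exceeds the bit length of the data. This holds for arbitrary mechanisms under arbitrary interleaving, and the resulting bound is tight up to logarithms.

Several questions remain. We have not optimized the factor $\Lambda^4$. Theorem 3 does not determine whether $n^2d$ is the right sample size in Corollary 1. It would also be useful to find natural families of mechanisms with efficient coordinators, and to treat continual mechanisms, whose data change during the interaction.

## A Appendix: Missing Proofs

### A.1 Proofs for Interleaved Vector Queries

**Proof of Lemma 1.** There are at most $2T$ calls to $\mathsf{Estimate}$ and at most $m+1$ answers $\top$. Hence at most $2T+m+1$ passes perform tests, with at most two tests each. Including the thresholds, at most $4T+3(m+1)\le10Tm$ Laplace variables are drawn.

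Each has magnitude at least $\alpha/4$ with probability at most $e^{-\alpha/(16b)}=\beta/(20Tm)$. So all have magnitude below $\alpha/4$ with probability at least $1-\beta/2$.

On this event, a $\top$ in the first test implies $f(x)>\mu$, and a $\top$ in the second implies $f(x)<\mu$. Thus $x$ is never removed from $V$. Two answers $\bot$ imply $|f(x)-\mu|<\alpha$. ∎

**Proof of Lemma 2.** We use the standard Hellinger analysis of a Bayesian mixture (see, e.g., Zhang, 2006). Consider one probe. Let $P$ and $Q$ be the distributions on $\{\pm1\}$ with means $\kappa v_t(x)$ and $\kappa\hat v_r$. The update multiplies $w(x)^{-1/2}$ by $\sqrt{Q(\sigma)/P(\sigma)}$, where $\sigma\sim P$. The conditional expectation of this factor is

$$
\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}\le\sqrt{1-d_{\mathrm{TV}}(P,Q)^2}\le\exp\Big(-\frac{\kappa^2(\hat v_r-v_t(x))^2}8\Big).
$$

Let $W$ be the sum of $\kappa^2(\hat v_r-v_t(x))^2$ over the probes so far. Each term is determined before its probe, so $w(x)^{-1/2}e^{W/8}$ is a nonnegative supermartingale. It starts at $|\mathcal D|^{1/2}$, and $w(x)\le1$ always. By Markov's inequality, with probability at least $1-\beta/2$ the final value of $W$ satisfies

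$$
W\le4\ln|\mathcal D|+8\ln(2/\beta)\le3m+8\Gamma .
$$

By convexity, the contribution of round $t$ to $W$ is

$$
\frac{\lambda(t)}4\cdot\frac1J\sum_r(\hat v_r-v_t(x))^2\ge\frac{\lambda(t)}{4\alpha^2}\big(a_t-\mu_t-\alpha v_t(x)\big)^2 .
$$

Summing over $t$ proves the lemma. ∎

**Proof of Lemma 3.** Let $D_t=|h(x)-h(x')|$ for the $t$-th answered query. Both signs have probability at least $1/4$ on both data sets, and their probabilities differ by $D_t/2$. The two answers are therefore $(2D_t,0)$-indistinguishable, and $2D_t^2$-close by Fact 1. Refusals are determined by the queries and contribute nothing to the likelihood ratio.

Let $\ell_t$ be the log-likelihood ratio of $x$ to $x'$ after $t$ answers. For each $r>1$, the process

$$
\exp\Big((r-1)\Big(\ell_t-2r\sum_{j\le t}D_j^2\Big)\Big)
$$

is a supermartingale on input $x$. Since $\sum_jD_j^2\le S$, the final ratio satisfies $\mathbb E\,e^{(r-1)\ell}\le e^{2(r-1)rS}$. Exchanging $x$ and $x'$ gives the other direction. ∎

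### A.2 Proofs for the Reduction

Let $P,Q$ be distributions on one bit, with $P(1)=p$ and $Q(1)=q$ in $(0,1)$. The numbers $\ln(p/q)$ and $\ln((1-q)/(1-p))$ have the same sign and sum to $\theta(p)-\theta(q)$. Hence

$$
\tfrac12|\theta(p)-\theta(q)|\le\max_y\Big|\ln\frac{P(y)}{Q(y)}\Big|\le|\theta(p)-\theta(q)|. \tag{6}
$$

Put $H^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $D=|\varphi(p)-\varphi(q)|\le\pi/2$. Then $H=2\sin(D/2)$, so

$$
H^2\le D^2\le2H^2. \tag{7}
$$

We also need the following claim.

**Claim 1.** *Let $P,Q$ be the transcript distributions of one adversary with two $(\varepsilon_0,\delta')$-indistinguishable systems, where $0<\varepsilon_0\le1$. Let $\ell_t$ be the log-likelihood ratio of the first $t$ rounds, and let $X$ be the event that $|\ell_t|>2\varepsilon_0$ for some $t$. Then $P(X),Q(X)\le4\delta'/\varepsilon_0$.*

*Proof.* Let $X^+$ be the event that the first such $\ell_t$ is positive. Summing over the prefixes at which this happens gives $Q(X^+)\le e^{-2\varepsilon_0}P(X^+)$. Indistinguishability then gives $P(X^+)\le e^{-\varepsilon_0}P(X^+)+\delta'$. So $Q(X^+)\le P(X^+)\le2\delta'/\varepsilon_0$. The negative case is symmetric. ∎

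**Proof of Lemma 4.** Call round $t$ *steep* if $|\theta(p_t)-\theta(p_t')|>8\varepsilon_0$. This is determined before the response of round $t$.

*Step 1: steep rounds are unlikely.* Let $P,Q$ be the transcript distributions with the unclipped systems $\mathcal S,\mathcal S'$, and let $X$ be as in Claim 1. Consider a prefix $\tau$ that ends with the query of the first steep round, and along which the log-likelihood ratio has stayed in $[-2\varepsilon_0,2\varepsilon_0]$.

By (6), some response $y$ has clipped probabilities whose ratio exceeds $e^{4\varepsilon_0}$. The larger one is above $\xi$, and the smaller one is below $1-\xi$. Removing the clipping can thus only increase the larger and decrease the smaller. So every transcript that extends $(\tau,y)$ lies in $X$, and

$$
P(\tau,y)+Q(\tau,y)\ge\xi e^{-2\varepsilon_0}P(\tau).
$$

Different prefixes $\tau$ describe disjoint events. By Claim 1 with $\delta'=\xi^2$,

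$$
P(\text{some round is steep})\le P(X)+\frac{e^{2\varepsilon_0}}\xi\big(P(X)+Q(X)\big)\le\frac{13\xi}{\varepsilon_0}\le13\beta .
$$

With the clipping of $\mathcal S$, this probability is at most $13\beta+L\xi\le14\beta$.

*Step 2: the clipped likelihood ratio stays small.* From now on, the adversary interacts with the clipping of $\mathcal S$, and $\ell_t$ is the log-likelihood ratio between the two clipped systems. These systems are $(\varepsilon_0,\delta')$-indistinguishable with

$$
\delta'=\xi^2+(1+e^{\varepsilon_0})L\xi\le3\beta\varepsilon_0 .
$$

By Claim 1, $|\ell_t|\le2\varepsilon_0$ for all $t$, except with probability $12\beta$.

*Step 3: the accumulated variance is small.* Call round $t$ *regular* if no round up to and including $t$ is steep, and $|\ell_j|\le2\varepsilon_0$ for all $j<t$. Let $Y_t=e^{-\ell_t}-1$, frozen after the last regular round. Regularity is determined before the response and both responses have positive probability, so $Y_t$ is a martingale.

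In a regular round, (6) gives $|\ell_t|\le10\varepsilon_0$. Hence $Y_t^2\le K:=121\varepsilon_0^2$ at all times.

Let $P_t,Q_t$ be the two clipped response distributions in a regular round, and define $H_t,D_t$ from them as in (7). The conditional variance of $Y_t$ is

$$
e^{-2\ell_{t-1}}\sum_y\Big(\sqrt{Q_t(y)}-\sqrt{P_t(y)}\Big)^2\Big(1+\sqrt{Q_t(y)/P_t(y)}\Big)^2\ge e^{-4\varepsilon_0}(1+e^{-4\varepsilon_0})^2H_t^2\ge D_t^2 .
$$

The process $\Psi_t=2K-Y_t^2$ takes values in $[K,2K]$. In a regular round it satisfies

$$
\mathbb E[\Psi_t\mid\text{history and query }t]\le\Psi_{t-1}-D_t^2\le\Psi_{t-1}e^{-D_t^2/(2K)} .
$$

Let $W_t$ be the sum of $D_j^2$ over the regular rounds $j\le t$. Then $\Psi_te^{W_t/(2K)}$ is a supermartingale starting at $2K$, so the final sum $W$ has $\mathbb E\,e^{W/(2K)}\le2$. Except with probability $\beta$, we get $W\le2K\ln(2/\beta)\le\Delta^2$.

The three exceptional events have total probability at most $27\beta$. Outside them every round is regular. Since $8\varepsilon_0\le\Delta$, both conclusions follow. ∎

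**Proof of Lemma 5.** Call round $t$ *good* if the two inequalities defining $G$ hold when restricted to rounds $1,\dots,t$. This is determined by the bits before $t$. Let $Z_t$ be the conditional log-likelihood ratio of bit $t$, and put $r=1/(2h)\ge1$.

In a good round, (6) gives $|Z_t|\le|rZ_t|\le1$. Take conditional expectations under $P$, and use $e^a\le1+a+a^2$ for $|a|\le1$. From $\mathbb E\,e^{-Z_t}=1$ we get $\mathbb EZ_t\le\mathbb EZ_t^2$. Therefore

$$
\mathbb E\,e^{rZ_t}\le1+r\,\mathbb EZ_t+r^2\,\mathbb EZ_t^2\le1+2r^2\,\mathbb EZ_t^2 .
$$

For $|a|\le1$ we have $a^2\le7(1-e^{-a/2})^2$. Also, $\mathbb E(1-e^{-Z_t/2})^2$ is the quantity $H^2$ for the two conditional distributions. By (7),

$$
\mathbb E\,e^{rZ_t}\le\exp\big(14r^2(\varphi(p_t)-\varphi(q_t))^2\big).
$$

Let $Z$ be the sum of $Z_t$ over the good rounds. The squared differences in those rounds sum to at most $h^2$, so the resulting supermartingale gives $\mathbb E_P\,e^{rZ}\le e^{14r^2h^2}\le e^4$. By Markov's inequality,

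$$
P\big(Z>h(8+2\ln(1/\beta))\big)\le\beta .
$$

On $G$ all rounds are good, so $Z$ is the log-likelihood ratio of the whole string. Summing $P=e^ZQ$ over the strings in $E\cap G$ with $Z\le h(8+2\ln(1/\beta))$ proves the lemma. ∎

## B Limits of Coordination

We prove Theorem 3 by the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). In both examples, each mechanism outputs a single sign and the adversary queries each session once.

We use one consequence of privacy. Suppose that $Z,Z'\in[-k,k]$ have $(\varepsilon,\delta)$-indistinguishable distributions, with $\varepsilon\le1$, $\mathbb EZ'=0$ and $\mathbb EZ'^2\le k$. The positive and negative parts of $Z'$ have equal expectations, at most $\sqrt k/2$. Integrating the tails of the two parts separately gives

$$
\mathbb EZ\le(e^\varepsilon-e^{-\varepsilon})\sqrt k/2+2\delta k\le2\varepsilon\sqrt k+2\delta k. \tag{8}
$$

**Proof of Theorem 3, case 1.** Let $R=\lceil2/\varepsilon_0\rceil\le3/\varepsilon_0$ and $\mathcal D=\{0,\dots,R\}^k$. Two vectors are neighbors if they differ by at most one in every coordinate. These vectors are the column sums of $R$ records with $k$ binary attributes, and $m\le k\log_2(4/\varepsilon_0)$.

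Let $\mathcal M_j$ output a sign with mean $x_j/R-1/2$. Its likelihood ratios on neighbors are at most $1+2/R\le e^{\varepsilon_0}$. Let $y_j$ be the coordinator's answer in session $j$. Faithfulness bounds its total variation distance from the true answer by $e^{0.01}-1+0.01<1/48$. Hence

$$
\big|\mathbb E[y_j\mid x]-(x_j/R-1/2)\big|\le1/24 .
$$

Draw $p_1,\dots,p_k$ independently and uniformly from $[0,1]$. Then draw independent bits $z_{ij}$ with mean $p_j$ for $i\in[R]$, and set $x_j=\sum_iz_{ij}$. The function $f_j(p)=\mathbb E[y_j\mid p_j=p]$ is a polynomial within $1/24$ of $p-1/2$ on $[0,1]$. Differentiating the binomial distribution and integrating by parts gives

$$
\mathbb E[y_j(x_j-Rp_j)]=\int_0^1p(1-p)f_j'(p)\,dp=\int_0^1(2p-1)f_j(p)\,dp\ge\frac16-\frac1{48}>\frac18 .
$$

Put $Z_i=\sum_jy_j(z_{ij}-p_j)$, so that $\sum_i\mathbb EZ_i\ge k/8$. Define $Z_i'$ by the same formula, but with the coordinator run after record $i$ has been replaced by a fresh copy. Given $p$, its answers are then independent of $z_i$. So $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le k$.

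The two data sets are neighbors, so (8) applies to $Z_i,Z_i'$. It gives

$$
\frac k8\le\frac3{\varepsilon_0}\big(2\varepsilon\sqrt k+2\delta k\big)\le\frac{6\varepsilon\sqrt k}{\varepsilon_0}+0.06k .
$$

Therefore $\varepsilon\ge\varepsilon_0\sqrt k/100$. ∎

**Proof of Theorem 3, case 2.** Let $\mathcal D=\mathbb F_2^m$, with all pairs being neighbors. For each of the $k$ nonzero vectors $q$, let $\mathcal M_q$ output a sign with mean $(\varepsilon_0/3)(-1)^{\langle q,x\rangle}$. This mechanism is $(\varepsilon_0,0)$-DP.

Let $x$ be uniform, and put $Z=\sum_qy_q(-1)^{\langle q,x\rangle}$. Exact faithfulness gives $\mathbb EZ=k\varepsilon_0/3$. Define $Z'$ by the same formula, with the coordinator run on an independent uniform data set. Orthogonality of the characters gives $\mathbb EZ'=0$ and $\mathbb EZ'^2=k$.

By (8), $k\varepsilon_0/3\le2\varepsilon\sqrt k+k\varepsilon_0/50$, which implies $\varepsilon\ge\varepsilon_0\sqrt k/100$. ∎
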